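# A short NP-hardness proof for crew scheduling and routing in road restoration

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof that the heterogeneous multicrew scheduling and routing problem (MCSRP) in road restoration is NP-hard, a theorem of Moreno, Alem, Gendreau and Munari. The reduction takes an instance of the Hamiltonian path problem and adds a depot and one leaf per vertex. A single inequality then gives strong NP-hardness with one crew and with all travel times, repair times, arc lengths and demands equal to one. Two brief variations cover one crew with a single demand node and zero repair times (using two arc lengths), and any fixed number of identical crews.

**Keywords:** road restoration; crew scheduling and routing; network repair; computational complexity; Hamiltonian path.

## 1 Introduction

Floods, landslides and earthquakes can cut communities off from their supply depots. Help reaches them only after some of the blocked roads have been repaired, so the order of the repairs determines how long each community waits. Moreno et al. (2020) modeled this situation as the multicrew scheduling and routing problem (MCSRP). Their Proposition 5 states that the MCSRP is NP-hard, and they draw the same conclusion for its single crew version (SCSRP).

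Their reduction makes the objective, a sum of accessibility times, imitate the length of a traveling salesman tour. Most of the construction serves this imitation, and it can be avoided by working with the sum directly. If all travel and repair times are one, a crew cannot finish its $r$th repair before time $2r$. It meets all of these bounds exactly when it follows a Hamiltonian path through the damaged nodes.

This note makes two contributions: (1) it proves the theorem, for both the MCSRP and the SCSRP, by a direct reduction with unit times, lengths and demands; (2) it adapts that reduction to one crew with a single demand node and two arc lengths, and to any fixed number of identical crews. The only external result used is the NP-completeness of the Hamiltonian path problem.

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 contains the whole proof of the theorem. Section 5 gives the two variations, and Section 6 concludes.

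## 2 Background literature

Maya-Duque et al. (2016) and Moreno et al. (2019) developed solution methods for the SCSRP. Moreno et al. (2020) introduced the MCSRP and gave, in their Appendix A, a reduction from the metric traveling salesman problem (TSP). It combines three devices. Large arc lengths and a distance limit force one relief path through every city. A damaged copy of the depot accounts for the return trip. Large travel times out of that copy force it to be repaired last.

The third device uses travel times that depend on the direction of travel, so it needs an adjustment in an undirected network. For instance, take cities $0,1,2$ with $c_{01}=c_{02}=1$ and $c_{12}=2$. Every tour costs 4. If the arcs into the copy of the depot can be crossed equally fast in reverse, a crew that visits city 1, the copy and city 2 finishes at time 3. The theorem itself is unaffected, and the proof in Section 4 uses none of the three devices.

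Sums of arrival times are the subject of the traveling repairman, or minimum latency, problem (Afrati et al., 1986; Blum et al., 1994). Its hardness goes back to a reduction from Hamiltonicity by Sahni and Gonzalez (1976). The observation that a walk minimizes all of its successive first-visit times by following a Hamiltonian path is folklore in that area. We claim no credit for it; our contribution is its direct application to road restoration.

Çavdar et al. (2022) gave a one-paragraph hardness proof for a different repair problem, arising in power networks. They decouple the customers by means of a star-shaped power network, which plays the same role as our leaves. Their proof takes the hardness of the traveling repairman problem as given, whereas ours includes that step. Table 1 compares the reductions.

Table 1: Hardness proofs for repair crew routing.

| Reference | Setting | Reduction from | Travel times | Binding distance limit |
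|---|---|---|---|---|
| Moreno et al. (2020) | Roads | Metric TSP | Metric costs and a large constant | Yes |
| Çavdar et al. (2022) | Power | Traveling repairman | Those of the given instance | Not applicable |
| Section 4 | Roads | Hamiltonian path | All equal to 1 | No |

## 3 Problem description

We use the model and notation of Moreno et al. (2020). An instance consists of an undirected graph $G=(\mathcal V,E)$ with a depot $0$, damaged nodes $\mathcal V^{\mathtt r}$ and demand nodes $\mathcal V^{\mathtt d}$, together with a set $\mathcal K$ of crews. Arc $e$ has length $\ell_e$, and crew $k$ crosses it in time $\tau_{ke}$. If crew $k$ is able to repair node $j$, it needs time $\delta_{kj}$ to do so. Demand node $i$ has a demand $d_i$ and a distance limit $l_i^{\mathtt d}$. In all instances below, every crew can repair every damaged node.

A solution has two parts.

*Crew routes.* Each crew starts at the depot at time 0, travels through $G$, repairs its assigned nodes one at a time, and returns. It may wait and may revisit nodes and arcs, but it cannot pass through a damaged node before that node has been repaired. At most one crew works on each damaged node $j$. The time $Z_j^{\mathtt r}$ at which this work ends is the *restoration time* of $j$.

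*Relief paths.* Each demand node $i$ is given a path from the depot of length at most $l_i^{\mathtt d}$, and all damaged nodes on this path must be repaired. The *accessibility time* $Z_i^{\mathtt d}$ is the latest of their restoration times, or 0 if there are none.

The MCSRP asks for a solution of minimum cost

$$\sum_{i\in\mathcal V^{\mathtt d}} d_i\,Z_i^{\mathtt d}.$$

The SCSRP is the case $|\mathcal K|=1$.

## 4 NP-hardness proof

A *Hamiltonian path* is a path that contains every vertex of a graph exactly once. Deciding whether an undirected graph has one is NP-complete (Garey and Johnson, 1979, problem GT39).

**Proposition 1.** *The MCSRP is strongly NP-hard, even with one crew and with all travel times, repair times, arc lengths and demands equal to 1.*

*Proof.* Given a graph $H$ on the vertices $1,\dots,n$, build the following network:

- The vertices of $H$ are the damaged nodes, and its edges are kept as arcs.
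- A depot $0$ is joined to every vertex of $H$.
- Each vertex $v$ of $H$ receives a new leaf $v'$, which is a demand node with distance limit 2.

There is one crew, and all other data equal 1. We claim that a solution of cost at most $n(n+1)$ exists if and only if $H$ has a Hamiltonian path.

If $v_1,\dots,v_n$ is a Hamiltonian path, the route $0\to v_1\to\dots\to v_n\to 0$ restores $v_r$ at time $2r$. With the relief paths $0\to v\to v'$, the cost is $2+4+\dots+2n=n(n+1)$.

Conversely, take a solution of cost at most $n(n+1)$. Every relief path to $v'$ contains $v$. Hence the crew repairs all vertices of $H$, say in the order $v_1,\dots,v_n$ with restoration times $t_1,\dots,t_n$, and the cost is at least $t_1+\dots+t_n$. To complete its next repair, the crew must cross at least one arc and then work for one time unit. Thus, with $t_0=0$,

$$t_r\ \ge\ t_{r-1}+2,\qquad r=1,\dots,n. \tag{1}$$

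It follows that $t_r\ge 2r$, and the bound on the cost forces $t_r=2r$ for every $r$. The crew therefore crosses exactly one arc between consecutive repairs, so $v_1,\dots,v_n$ is a Hamiltonian path of $H$.

The construction takes polynomial time and all its numerical data are 1 or 2, which gives strong NP-hardness. □

Since only one crew is used, Proposition 1 covers the SCSRP as well. The proof is unchanged if the distance limits are raised or removed.

## 5 Two variations

Neither result in this section is needed for the theorem. They show that the same argument applies under other restrictions.

### 5.1 A single demand node

The instances of Moreno et al. (2020) have one crew, one demand node and zero repair times. We obtain these restrictions too by borrowing their first device, a relief path that is forced through all damaged nodes.

**Proposition 2.** *When arc lengths may differ and the distance limit is imposed, the MCSRP is strongly NP-hard with one crew, one demand node, unit travel times and zero repair times.*

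*Proof.* In the network of Proposition 1, set the repair times to zero and keep $n'$ as the only demand node. For each $v<n$, join $v'$ to $v+1$ by an arc of unit travel time. Give length 1 to the $2n$ arcs of the path

$$0\to 1\to 1'\to 2\to 2'\to\dots\to n\to n',$$

give length $2n+1$ to all other arcs, and set the distance limit to $2n$.

The displayed path is the only admissible relief path. Hence all vertices of $H$ must be repaired, and the cost is the last restoration time $t_n$. Inequality (1) becomes $t_r\ge t_{r-1}+1$, so a cost of at most $n$ forces exactly one arc between consecutive repairs. The arcs between damaged nodes are still the edges of $H$, so the repair order is then a Hamiltonian path. Conversely, following a Hamiltonian path gives cost $n$. All numerical data are at most $2n+1$. □

### 5.2 A fixed number of crews

**Proposition 3.** *For every fixed $m\ge1$, the MCSRP is strongly NP-hard with exactly $m$ identical crews and with all travel times, repair times, arc lengths and demands equal to 1.*

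*Proof.* Apply the construction of Proposition 1 to the disjoint union of $m$ copies of $H$, and provide $m$ crews. If $H$ has a Hamiltonian path, sending one crew along it in each copy gives cost $mn(n+1)$.

Conversely, every solution repairs all $mn$ damaged nodes, and its cost is at least the sum of their restoration times. Say that a node has *rank* $r$ if it is the $r$th node repaired by its crew. By (1), applied to that crew, its restoration time is at least $2r$. At most $m$ nodes have any given rank, so the cost is at least $m(2+4+\dots+2n)=mn(n+1)$.

Equality requires each crew to repair exactly $n$ nodes, at times $2,4,\dots,2n$. As before, the nodes of one crew then form a path on $n$ vertices in the disjoint union. Such a path is a Hamiltonian path of one copy of $H$. □

## 6 Conclusions

The NP-hardness of the MCSRP and of the SCSRP follows from the Hamiltonian path problem by adding a depot and leaves and applying inequality (1). The proof also shows that choosing the repair order of one crew in an unweighted network is already strongly NP-hard. This hardness does not depend on crew heterogeneity, synchronization, unequal demands or distance limits.
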